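# A SHARP BARRIER FOR SELF-ADAPTIVE ONE-STEP METHODS FOR VARIANT VARIATIONAL INEQUALITIES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variant variational inequality of finding $u^*\in\mathbb R^n$ such that

$$Q(u^*)\in\Omega,\qquad \langle v-Q(u^*),u^*\rangle\geqslant0,\qquad\forall v\in\Omega,$$

where $Q$ is strongly monotone and Lipschitz continuous with condition number $\kappa$. Goldstein's projection method with the best constant step contracts the error by $\nu=\sqrt{1-\kappa^{-2}}$. We allow each step to be an arbitrary function of the current value of $Q$ and of $B$ bits, selected during the run by any self-adaptive rule. For $N$ fixed and even $n\to\infty$, no such method guarantees a relative error below $2^{-B/n}\nu^N-o(1)$ after $N$ iterations, provided that its steps are polynomially bounded and it tolerates polynomially small evaluation errors. For Lipschitz rules and for matrix step sizes we prove analogous bounds with exact evaluations. Conversely, a randomized projection method that carries $O(n/\kappa^2)$ bits between iterations gains any prescribed constant factor when $\kappa$ and $n$ are large. Thus $n/\kappa^2$ bits per iteration is the threshold for improving on Goldstein's rate.

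*Mathematics subject classification (2020):* 90C33, 49J40, 68Q17.

*Keywords and phrases:* Variational inequalities, self-adaptive rules, projection method, lower bounds, memory.

## 1. Introduction

The classical variational inequality asks for a point $u^*$ of a nonempty closed convex set $\Omega\subset\mathbb R^n$ such that $\langle v-u^*,F(u^*)\rangle\geqslant0$ for all $v\in\Omega$. Its basic algorithm is Goldstein's iteration [5],

$$u^{k+1}=P_\Omega[u^k-h_kF(u^k)].$$

In the variant problem the constraint is placed on the value of the operator:

$$Q(u^*)\in\Omega,\qquad\langle v-Q(u^*),u^*\rangle\geqslant0,\qquad\forall v\in\Omega. \tag{1.1}$$

The corresponding iteration, due to He [6], is

$$u^{k+1}=u^k-h_k\{Q(u^k)-P_\Omega[Q(u^k)-u^k/h_k]\}. \tag{1.2}$$

If $Q$ is $\alpha$-strongly monotone and $L$-Lipschitz and $\kappa=L/\alpha$, the step $h_k=\alpha/L^2$ contracts the error by $\nu=\sqrt{1-\kappa^{-2}}$. Relative accuracy $\varepsilon$ then costs about $2\kappa^2\ln(1/\varepsilon)$ evaluations of $Q$. Extragradient and reflected methods [8, 11] need only $O(\kappa\ln(1/\varepsilon))$, but each of their updates uses a second vector.

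Following [7], Bnouhachem, Noor, Khalfaoui and Sheng [4] keep the simple form (1.2) and select $h_k$ self-adaptively, in order to save evaluations of $Q$. We ask how far this approach can go. Can a sufficiently good step rule replace the second vector?

For scalar steps the answer is no, as a plane rotation shows. That example says nothing about diagonal, matrix or nonlinear steps, since any given invertible linear equation is solved by a single matrix step. Moreover, step sizes alone do accelerate on important subclasses. They give the order $\sqrt\kappa$ for symmetric linear operators [18] and $\kappa^{0.7864\ldots}$ for gradients of strongly convex functions [1]. For saddle point problems, Lee, Cho and Yun [9] obtain $\kappa^{3/2}$ by alternating between two diagonal step matrices, and they prove that constant simultaneous steps require $\kappa^2$. Shugart and Altschuler [15] obtain convergence even for bilinear games, by giving the two players different and sometimes negative steps. The standard lower bounds, such as [2], also cover methods with memory and so are only of order $\kappa$. The memory lower bounds of [12] concern nonsmooth minimization with superlinear storage.

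In this paper we show that for general strongly monotone operators in high dimension the answer remains no, with the exact factor $\nu$. We let the step be any function of the current value of $Q$, possibly random and time dependent. It may also depend on $B$ adaptively chosen bits, but not otherwise on the iterates. The results are as follows.

- For fixed $N$ and even $n\to\infty$, the guaranteed relative error after $N$ iterations is at least $2^{-B/n}\nu^N-o(1)$. Here the steps are polynomially bounded in $n$, and polynomially small evaluation errors are allowed (Theorem 4.1).
- With exact evaluations, the barrier $\nu^N$ holds in the same limit for rules with polynomial Lipschitz constants and $o(n/\ln n)$ real adaptive parameters per iteration (Theorem 4.2). For $\kappa\geqslant2$ and even $n\geqslant4$, every prescribed sequence of matrix steps needs at least a constant times $\min\{\kappa^2,n/\ln n\}\ln(1/\varepsilon)$ iterations, at every accuracy (Theorem 4.3).
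- For $1\leqslant K\leqslant\kappa/16$ and large $n$, a randomized projection method with one evaluation per iteration gains a factor of order $K$. It carries $O(K^2n\kappa^{-2}\ln\ln(3K))$ bits between iterations, not counting read-only random data (Theorem 4.4 and Corollary 4.5). For affine equations with $\kappa\geqslant200$ and at most $n/(100\kappa)$ bits per iteration on average, the first lower bound gives the exact asymptotic rate (Theorem 5.1).

To our knowledge, these are the first lower bounds of order $\kappa^2$ for arbitrary matrix or nonlinear steps. Counting volume against bits is familiar from control and quantized optimization [17, 10], and so is conditioning a random matrix on earlier products [16]. The new step is to expose the matrix *backwards in time*, which the absence of memory makes possible.

The problem in [4] contains a second operator $T$, and (1.1) is the case $T=I$. Some restriction on $T$ is needed there: for $T=Q=-I$ and $\Omega=\{0\}$ the assumptions of [4] hold, but the iteration moves away from the solution.

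Throughout, we rescale so that $L=1$ and $\alpha=1/\kappa$. For $0\leqslant\alpha<1$ we put $\nu=\sqrt{1-\alpha^2}$ and let $\mathcal Q_\alpha$ be the class of operators on $\mathbb R^n$ with

$$\langle Q(x)-Q(y),x-y\rangle\geqslant\alpha\|x-y\|^2,\qquad\|Q(x)-Q(y)\|\leqslant\|x-y\|.$$

The lower bounds use $\Omega=\{0\}$, for which (1.1) is the equation $Q(u)=0$. They therefore apply to the classical problem as well.

## 2. Preliminaries

We first recall the projection inequality

$$\langle v-P_\Omega z,\,P_\Omega z-z\rangle\geqslant0,\qquad\forall z\in\mathbb R^n,\ v\in\Omega. \tag{2.1}$$

It implies that $I-P_\Omega$ is nonexpansive. The right side of (1.2) equals $-h_k(I-P_\Omega)(Q(u^k)-u^k/h_k)$, so for $h_k=\alpha>0$ it is a $\nu$-contraction. Its fixed point is the unique solution of (1.1).

We now describe the hard operators. A *complex structure* on an even-dimensional Euclidean space is an orthogonal map $J$ with $J^T=-J$. The orthogonal group acts transitively on these maps by conjugation, and we call a random $J$ *uniform* if its law is invariant under this action. Put

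$$A_J=\alpha I+\nu J.$$

This matrix is orthogonal and $\langle A_Jx,x\rangle=\alpha\|x\|^2$. Hence $u\mapsto A_J(u-u^*)$ belongs to $\mathcal Q_\alpha$. We write $\omega_n$ for the volume of the unit ball of $\mathbb R^n$.

LEMMA 2.1. *Let $J$ be uniform, let $a_1,\dots,a_j$ be fixed vectors, let $V$ be the span of all $a_i$ and $Ja_i$, and let $W=V^\perp$. Then $V$ and $W$ are $J$-invariant, and $\dim V$ is even and at most $2j$. Conditionally on $Ja_1,\dots,Ja_j$, the restriction of $J$ to $W$ is uniform.*

*Proof.* The first assertions follow from $J^2=-I$ and $J^T=-J$. Let $j=1$ and let $a=a_1$ be a unit vector. Choose a uniform unit vector $a'\perp a$, put $J'a=a'$ and $J'a'=-a$, and complete $J'$ by a uniform complex structure on $\{a,a'\}^\perp$. The laws of $J'$ and $J$ are both invariant under the stabilizer of $a$. This compact group acts transitively on complex structures, since each of them has an orthonormal basis of the form $a,Ja,e_2,Je_2,\dots$. Hence the two laws agree.

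For the induction step, apply the case $j=1$ inside the current space $W$ to the projection of the next vector onto $W$. If that projection is zero, nothing new is revealed. □

LEMMA 2.2. *Let $J$ be uniform on a space $W$ of even dimension $\ell\geqslant4$. If $x,d\in W$ are not both zero, then*

$$\mathbb E\,\|x-A_Jd\|^{3-\ell}\leqslant\big(\nu\max\{\|x\|,\|d\|\}\big)^{3-\ell}.$$

*Proof.* Since $A_J$ is orthogonal and $A_J^T=\alpha I-\nu J$,

$$\|x-A_Jd\|=\|(x-\alpha d)-\nu Jd\|=\|(\alpha x-d)-\nu Jx\|.$$

For $a\ne0$, the vector $\nu Ja$ is uniform on the sphere of radius $r=\nu\|a\|$ in $W\cap a^\perp$, a space of dimension $\ell-1$. For $c$ in this space, Newton's theorem on the potential of a sphere gives

$$\mathbb E\|c-\nu Ja\|^{3-\ell}=\max\{r,\|c\|\}^{3-\ell}\leqslant r^{3-\ell}.$$

A component of $c$ along $a$ only increases the distance. Apply this with $a$ equal to the longer of $x$ and $d$. □

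The next lemma bounds the volume that one step can bring into a small ball, whatever the step rule is.

LEMMA 2.3. *Let $n\geqslant2j+4$ be even and let $J$ be uniform on $\mathbb R^n$. Let $\phi:\mathbb R^n\to\mathbb R^n$ be Borel, let $y,a_1,\dots,a_j\in\mathbb R^n$ and let $0<\tau\leqslant M$. Then the set*

$$G=\{g:\ \|\phi(g)\|\leqslant M,\ \|g-A_J\phi(g)-y\|\leqslant\tau\}$$

*satisfies*

$$\mathbb E[\operatorname{vol}G\mid Ja_1,\dots,Ja_j]\leqslant\nu^{-n}\Big(\frac{2\sqrt n\,M}{\tau}\Big)^{2j+3}\omega_n\tau^n .$$

*Proof.* Take $V,W$ from Lemma 2.1, and put $v=\dim V$ and $\ell=n-v\geqslant4$. Every $g\in G$ satisfies $\|g-y\|\leqslant2M$. Fix $g$, and let $x$ and $d$ be the projections of $g-y$ and $\phi(g)$ onto $W$. Since $A_J$ preserves $V$ and $W$, the relation $g\in G$ implies $\|x-A_Jd\|\leqslant\tau$. By Lemmas 2.1 and 2.2 and Markov's inequality, this has conditional probability at most $(\tau/(\nu\|x\|))^{\ell-3}$.

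This bound does not involve $\phi$. Integrating it over the product of the balls of radius $2M$ in $V$ and $W$ gives

$$\omega_v(2M)^v\cdot\frac\ell3\,\omega_\ell(2M)^3\Big(\frac\tau\nu\Big)^{\ell-3}
=\frac\ell3\binom{n/2}{v/2}\nu^{3-\ell}\Big(\frac{2M}\tau\Big)^{v+3}\omega_n\tau^n,$$

where we used $\omega_{2i}=\pi^i/i!$. Finally, $\frac\ell3\binom{n/2}{v/2}\leqslant n^{(v+3)/2}$ and $v\leqslant2j$. □

## 3. Self-adaptive Methods

In this section we define the class of methods, present one member of it, and prove the estimates used in Section 4. At iteration $k$ a method receives

$$g^k=Q(u^k)+\xi^k,\qquad\|\xi^k\|\leqslant\delta,$$

where the errors $\xi^k$ are fixed before the run.

DEFINITION 3.1. A *one-step method with $B$ bits of adaptation* for the equation $Q(u)=0$ consists of a set $S$ of at most $2^B$ labels and of Borel maps $\phi_k(\cdot,s):\mathbb R^n\to\mathbb R^n$, for $0\leqslant k<N$ and $s\in S$. On a given problem, a label $s$ is selected by an arbitrary mechanism, and

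$$u^{k+1}=u^k-\phi_k(g^k,s),\qquad k=0,\dots,N-1. \tag{3.1}$$

The family of maps may be drawn at random, independently of the problem.

REMARK 3.1. The selection mechanism may know $Q$, the errors and the solution. Consider a method that computes each step from $g^k$ and from $b$ bits, produced by a line search or kept in memory. It is covered with $B=Nb$, by taking as label the list of all these bits. Evaluations spent on choosing the bits are not counted against it.

LEMMA 3.1. *Let $n\geqslant2N+2$ be even, let $0<\tau\leqslant M$ and $r>0$, and let $\phi_0,\dots,\phi_{N-1}$ be Borel. Let $J$ be uniform, $g^0$ uniform in the unit ball, and $\zeta^1,\dots,\zeta^N$ uniform in the ball of radius $\tau$, all independent. Define*

$$g^{k+1}=g^k-A_J\phi_k(g^k)+\zeta^{k+1}. \tag{3.2}$$

*Then*

$$\mathbb P\big(\|g^N\|\leqslant r,\ \|\phi_k(g^k)\|\leqslant M\text{ for all }k<N\big)\leqslant\Big(\frac r{\nu^N}\Big)^n\Big(\frac{2\sqrt n\,M}\tau\Big)^{N(N+2)}.$$

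*Proof.* For deterministic points $x_0,\dots,x_N$, let $I_k$ be the indicator of the conditions

$$\|\phi_k(x_k)\|\leqslant M,\qquad\|x_k-A_J\phi_k(x_k)-x_{k+1}\|\leqslant\tau.$$

Writing out the joint density of $g^0,\dots,g^N$ given $J$, we bound the probability by

$$\frac1{\omega_n(\omega_n\tau^n)^N}\int_{\|x_N\|\leqslant r}\int\cdots\int\mathbb E[I_0I_1\cdots I_{N-1}]\,dx_0\cdots dx_N. \tag{3.3}$$

Fix $x_{k+1},\dots,x_N$. The product $I_{k+1}\cdots I_{N-1}$ does not depend on $x_k$. This is where the absence of memory is used. The product depends on $J$ only through the $N-1-k$ vectors $J\phi_i(x_i)$ with $k<i<N$. Conditioning on them and applying Lemma 2.3 with $y=x_{k+1}$, we get

$$\int\mathbb E[I_k\cdots I_{N-1}]\,dx_k\leqslant\nu^{-n}\Big(\frac{2\sqrt n\,M}\tau\Big)^{2(N-1-k)+3}\omega_n\tau^n\;\mathbb E[I_{k+1}\cdots I_{N-1}].$$

Use this in (3.3) for $k=0,1,\dots,N-1$ in turn. The exponents add up to $N(N+2)$, and the integral over $x_N$ contributes $\omega_nr^n$. □

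We next give a method for (1.1), with arbitrary $\Omega$, that benefits from a small memory. Let the vectors $\sigma_i^k\in\{-1,1\}^n$ and the numbers $\theta_i^k\in[0,1)$ be independent and uniformly distributed. They are read-only data, independent of the problem.

ALGORITHM 3.1.

*Step 0.* Given $\alpha>0$, $K\in[1,\kappa/16]$, an error bound $\delta>0$ and $u^0\in\mathbb R^n$, set $k=0$ and

$$h=K\alpha,\qquad m=\lceil256h^2n\rceil,\qquad q=2+\big\lceil4\sqrt{\ln(10^4K)}\,\big\rceil.$$

*Step 1.* Evaluate $g^k$. If $k=0$, put $\Delta^0=0$. Otherwise read the stored numbers $\rho_k,l_1,\dots,l_m$. Let $t_i\in[-q/2,q/2)$ be congruent to $\langle\sigma_i^k,g^k\rangle/\rho_k-l_i$ modulo $q$, and put

$$\Delta^k=\frac{\rho_k}m\sum_{i=1}^mt_i\sigma_i^k.$$

*Step 2.* With $w^k=g^k+\Delta^k$, compute

$$u^{k+1}=u^k-h\{w^k-P_\Omega[w^k-u^k/h]\}. \tag{3.4}$$

*Step 3.* Let $\rho_{k+1}$ be the least of the numbers $2\delta,4\delta,8\delta,\dots$ that is at least $\|u^{k+1}-u^k\|+2\delta$. Overwrite the memory with $\rho_{k+1}$ and

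$$l_i=\big\lfloor\langle\sigma_i^{k+1},g^k\rangle/\rho_{k+1}+\theta_i^{k+1}\big\rfloor\bmod q,\qquad i=1,\dots,m.$$

Increase $k$ by one and return to Step 1.

REMARK 3.2. Besides the iterate, only $m$ residues and one exponent survive an iteration. The vector $\Delta^k$ estimates $g^k-g^{k-1}$, so this is a compressed form of the forward-reflected-backward method of Malitsky and Tam [11], whose energy argument we adapt below. Compressed operator differences are used in [3], and modulo quantization with side information in [13].

LEMMA 3.2. *Let $k\geqslant1$, let $\mathbb E_k$ denote expectation over the variables $\sigma_i^k,\theta_i^k$, and put $\eta=6e^{-(q-2)^2/32}$. Then*

$$\|\mathbb E_k\Delta^k-(g^k-g^{k-1})\|\leqslant\eta\rho_k,\qquad\mathbb E_k\|\Delta^k-\mathbb E_k\Delta^k\|^2\leqslant\frac{5n}{4m}\rho_k^2.$$

*Proof.* The quantities $g^{k-1},g^k,\rho_k$ do not depend on these variables, and $x=(g^k-g^{k-1})/\rho_k$ has norm at most one. Omitting the indices on $\sigma,\theta,t$, put

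$$\tilde t=\langle\sigma,g^k\rangle/\rho_k-\lfloor\langle\sigma,g^{k-1}\rangle/\rho_k+\theta\rfloor=\langle\sigma,x\rangle+\chi.$$

Given $\sigma$, the rounding error $\chi$ has mean zero, variance at most $1/4$ and absolute value at most one. Hence

$$\mathbb E_k[\tilde t\sigma]=x,\qquad\mathbb E_k\tilde t^{\,2}\leqslant5/4,\qquad\|\tilde t\|_{L^4}\leqslant3^{1/4}+1.$$

Since $t\equiv\tilde t\pmod q$, we have $|t|\leqslant|\tilde t|$. Together with $\|\sigma\|^2=n$ and independence, this gives the variance bound.

If $t\ne\tilde t$, then $|\langle\sigma,x\rangle|\geqslant q/2-1$. By Hoeffding's inequality this has probability at most $2e^{-(q-2)^2/8}$. The inequalities of Bessel and Hölder now yield

$$\|\mathbb E_k[(t-\tilde t)\sigma]\|\leqslant\|t-\tilde t\|_{L^2}\leqslant2(3^{1/4}+1)\big(2e^{-(q-2)^2/8}\big)^{1/4}\leqslant\eta.\qquad\square$$

LEMMA 3.3. *Let $\alpha>0$, $Q\in\mathcal Q_\alpha$, $0<h\leqslant1/16$ and $u^{-1}=u^0$. Put*

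$$e^k=u^k-u^*,\qquad d^k=u^k-u^{k+1},\qquad D^k=Q(u^k)-Q(u^{k-1}).$$

*Suppose that (3.4) holds with $w^k=Q(u^k)+D^k+y^k+z^k$, where $y^k,z^k$ are square integrable and $\mathbb E[z^k\mid u^0,\dots,u^k]=0$. Then*

$$\Phi_k=\|e^k\|^2-2h\langle D^k,e^k\rangle+\tfrac14\|d^{k-1}\|^2$$

*satisfies $\Phi_k\geqslant\frac12\|e^k\|^2$ and*

$$\Big(1+\frac{h\alpha}2\Big)\mathbb E\Phi_{k+1}\leqslant\mathbb E\Big[\Phi_k-\tfrac15\|d^{k-1}\|^2+2h^2\|z^k\|^2+\frac h\alpha\|y^k\|^2\Big]. \tag{3.5}$$

*Proof.* Since $\|D^k\|\leqslant\|d^{k-1}\|$ and $h\leqslant1/16$,

$$\tfrac12\|e^k\|^2\leqslant\Phi_k\leqslant2\|e^k\|^2+\tfrac12\|d^{k-1}\|^2. \tag{3.6}$$

Let $v^k=P_\Omega[w^k-u^k/h]$. By (2.1), $\langle Q(u^*)-v^k,u^{k+1}\rangle\geqslant0$. By (1.1), $\langle v^k-Q(u^*),u^*\rangle\geqslant0$. Adding these inequalities and using $d^k=h(w^k-v^k)$, we obtain

$$\|e^k\|^2-\|e^{k+1}\|^2-\|d^k\|^2=2\langle d^k,e^{k+1}\rangle\geqslant2h\langle w^k-Q(u^*),e^{k+1}\rangle.$$

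By strong monotonicity, the right side is at least

$$2h\alpha\|e^{k+1}\|^2-2h\langle D^{k+1},e^{k+1}\rangle+2h\langle D^k+z^k,e^k-d^k\rangle+2h\langle y^k,e^{k+1}\rangle.$$

We use the estimates

$$2h\langle D^k+z^k,d^k\rangle\leqslant\tfrac12\|d^k\|^2+2h^2\|D^k+z^k\|^2,\qquad2h|\langle y^k,e^{k+1}\rangle|\leqslant h\alpha\|e^{k+1}\|^2+\frac h\alpha\|y^k\|^2,$$

and take expectations. This gives

$$\mathbb E\Big[\Phi_{k+1}+h\alpha\|e^{k+1}\|^2+\tfrac14\|d^k\|^2\Big]\leqslant\mathbb E\Big[\Phi_k-(\tfrac14-2h^2)\|d^{k-1}\|^2+2h^2\|z^k\|^2+\frac h\alpha\|y^k\|^2\Big].$$

Now (3.5) follows from (3.6) and $\frac14-2h^2\geqslant\frac15$. □

## 4. Convergence Analysis

We begin with the lower bounds. The starting point $u^0$ is given. An *instance* is an operator $Q\in\mathcal Q_\alpha$ with a unique zero $u^*$ such that $\|u^0-u^*\|\leqslant1$.

THEOREM 4.1. *Let $0\leqslant\alpha<1$, let $n\geqslant2N+2$ be even, and let $\varepsilon>0$ and $0<\delta\leqslant M$. For every one-step method with $B$ bits of adaptation there are an affine instance and errors $\|\xi^k\|\leqslant\delta$ such that*

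$$\mathbb P\Big(\|u^N-u^*\|\leqslant\varepsilon,\ \max_{k<N}\|u^{k+1}-u^k\|\leqslant M\Big)\leqslant2^B\Big(\frac{\varepsilon+\delta}{\nu^N}\Big)^n\Big(\frac{2N\sqrt n\,M}\delta\Big)^{N(N+2)}. \tag{4.1}$$

*In particular, if this probability is at least $1/2$ for all affine instances and all such errors, then*

$$\varepsilon+\delta\geqslant\nu^N\,2^{-(B+1)/n}\Big(\frac{2N\sqrt n\,M}\delta\Big)^{-N(N+2)/n}. \tag{4.2}$$

*Proof.* Take $J$ and $\zeta^k$ as in Lemma 3.1, with $\tau=\delta/N$. Let $u^*$ be independent of them and uniform in the unit ball about $u^0$. Put

$$Q(u)=A_J(u-u^*),\qquad\xi^0=0,\qquad\xi^k=\zeta^1+\dots+\zeta^k\quad(1\leqslant k\leqslant N).$$

Then $\|\xi^k\|\leqslant\delta$. Since $A_J$ is orthogonal, $g^0=Q(u^0)$ is uniform in the unit ball and independent of $J$.

Fix the random choices of the method and one label $s$. Along the run with this label, the vectors $g^k=Q(u^k)+\xi^k$ satisfy (3.2). Also, $\|u^N-u^*\|\leqslant\varepsilon$ implies $\|g^N\|\leqslant\varepsilon+\delta$. By Lemma 3.1 and a union bound, the probability that *some* label produces the event in (4.1) is at most the right side of (4.1).

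Average over the random choices of the method. By Fubini's theorem, some realization of $Q$ and of the errors satisfies (4.1). Taking $n$-th roots gives (4.2). □

For fixed $N$, the last factor in (4.2) tends to one whenever $\ln(M/\delta)=o(n)$. For regular rules the errors can be removed altogether, and the adaptive parameters may be real numbers. The next theorem covers the method of [4] with $p=1$, as well as rules that adapt $p$ bounded block step sizes.

THEOREM 4.2. *Let $0\leqslant\alpha<1$, let $n\geqslant2N+2$ be even and let $0<\varepsilon\leqslant1$. Suppose that the maps $\phi_k:\mathbb R^n\times[0,1]^p\to\mathbb R^n$ satisfy $\phi_k(0,s)=0$ and*

$$\|\phi_k(g,s)-\phi_k(g',s')\|\leqslant\Gamma\big(\|g-g'\|+\|g\|\,\|s-s'\|_\infty\big).$$

*Put $\Lambda=4Nn^{3/2}(1+\Gamma)^{2N}/\varepsilon$, and assume that*

$$3(\varepsilon/\nu^N)^n\Lambda^{N(N+p+2)}<1. \tag{4.3}$$

*Then there is an affine instance on which the exact iteration $u^{k+1}=u^k-\phi_k(Q(u^k),s_k)$ has $\|u^N-u^*\|>\varepsilon$ for every choice of $s_0,\dots,s_{N-1}$. For fixed $\alpha$, $N$ and $\varepsilon<\nu^N$, condition (4.3) holds for all large $n$ if $\Gamma\leqslant n^{O(1)}$ and $p=o(n/\ln n)$.*

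*Proof.* Use the random instance of the previous proof, and put $\tau=\varepsilon/(nN(1+\Gamma)^N)$. For any parameter sequence, the exact values $r^k=Q(u^k)$ satisfy $\|r^k\|\leqslant(1+\Gamma)^k$.

Round each $s_k$ to a point $\bar s_k$ of a fixed grid of mesh $\tau$ with at most $(2/\tau)^p$ points. Let $g^k$ follow (3.2) with the maps $\phi_k(\cdot,\bar s_k)$ and with $g^0=r^0$. Then

$$\|g^{k+1}-r^{k+1}\|\leqslant(1+\Gamma)\|g^k-r^k\|+\Gamma(1+\Gamma)^k\tau+\tau.$$

By induction, $\|g^k-r^k\|\leqslant k\tau(1+\Gamma)^k\leqslant\varepsilon/n$ for $k\leqslant N$. Hence $\|\phi_k(g^k,\bar s_k)\|\leqslant M:=2(1+\Gamma)^N$ for $k<N$. If $\|u^N-u^*\|\leqslant\varepsilon$, then also $\|g^N\|\leqslant(1+1/n)\varepsilon$.

If every instance admitted a successful parameter sequence, the event of Lemma 3.1 with $r=(1+1/n)\varepsilon$ would therefore always occur for some grid sequence. There are at most $\Lambda^{pN}$ grid sequences, and $2\sqrt nM/\tau=\Lambda$. The union bound then contradicts (4.3). The last assertion follows by taking $n$-th roots. □

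For matrix steps we need no bound on the norms and no relation between $N$ and $n$.

THEOREM 4.3. *Let $0\leqslant\alpha<1$ and let $n\geqslant4$ be even. For each $k$, let $\mathcal H_k$ be a nonempty set of at most $2^b$ real $n\times n$ matrices. For every $N$ there is an affine instance on which every sequence $u^{k+1}=u^k-H_kQ(u^k)$ with $H_k\in\mathcal H_k$ satisfies*

$$\|u^N-u^*\|\geqslant\nu_*^N,\qquad\text{where}\quad\nu_*=\nu\Big(\frac{1-\alpha}{2^{b+2}n^4}\Big)^{4/n}.$$

*Proof.* Let $J$ be uniform, and let $G$ be an independent matrix with independent entries uniform on $[-1/n,1/n]$. Put

$$A_1=\frac{1+\alpha}2I+\frac{1-\alpha}2G,\qquad A=\Big(1-\frac1n\Big)A_J+\frac1nA_1.$$

Since $\|G\|\leqslant1$, both matrices belong to $\mathcal Q_\alpha$. Also $A$ is invertible, because $\|Ax\|\geqslant(1-2/n)\|x\|$. We prove two estimates for $X=X_H=I-AH$, where $H$ is fixed.

First, for a unit vector $a$ we have $Xa=x-A_Jd$, with $x=a-A_1Ha/n$ and $d=(1-1/n)Ha$. Considering the cases $\|Ha\|\leqslant1$ and $\|Ha\|>1$ shows that $\max\{\|x\|,\|d\|\}\geqslant1-1/n$. Conditioning on $G$ and using Lemma 2.2, we get

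$$\mathbb E\|Xa\|^{3-n}\leqslant e\,\nu^{-n}. \tag{4.4}$$

Second, for $t>0$,

$$\mathbb P(\|X^{-1}\|>1+t)\leqslant\frac{2n^5}{(1-\alpha)t}, \tag{4.5}$$

where $\|X^{-1}\|=\infty$ if $X$ is singular. To see this, suppose that $H$ is invertible and put $Y=H^{-1}-A$. Given $J$, the entries of $Y$ are independent and uniform on intervals of length $(1-\alpha)/n^2$. Thus $Y$ is almost surely invertible, and $X^{-1}=I+AY^{-1}$. By Cramer's rule, $(Y^{-1})_{ij}$ is either zero or of the form $1/(Y_{ji}+c)$, with $c$ determined by the other entries. So

$$\mathbb P(|(Y^{-1})_{ij}|>t/n)\leqslant\frac{2n^3}{(1-\alpha)t},$$

and summing over $i,j$ gives (4.5). The inequality $\|X^{-1}\|>1+t$ is an open condition on $H$, so Fatou's lemma extends (4.5) to all $H$.

Put $U_k=\max_{H\in\mathcal H_k}\|X_H^{-1}\|$ and $c_0=2^{b+1}n^5/(1-\alpha)$. By (4.5), $\mathbb P(U_k>t(1+c_0))\leqslant1/t$ for $t\geqslant1$. Hence $\mathbb E\ln U_k\leqslant1+\ln(1+c_0)$.

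Let $da$ be the normalized measure on the unit sphere. Computing the volume of $\{x:\|Xx\|\leqslant1\}$ in polar coordinates gives $|\det X|^{-1}=\int\|Xa\|^{-n}da$. Since $\det X_H=\det(I-HA)$, it follows that

$$Z_k:=\sum_{H\in\mathcal H_k}|\det(I-HA)|^{-1}\leqslant U_k^3\sum_{H\in\mathcal H_k}\int\|X_Ha\|^{3-n}da.$$

By Jensen's inequality and (4.4),

$$\mathbb E\ln Z_k\leqslant\ln\big(e^42^b(1+c_0)^3\nu^{-n}\big)\leqslant-n\ln\nu_*.$$

Therefore some realization of $A$ has $Z_0\cdots Z_{N-1}\leqslant\nu_*^{-nN}$. For $Q(u)=A(u-u^*)$, the error is multiplied by $I-H_kA$ at step $k$. The initial errors for which some choice of matrices gives $\|u^N-u^*\|<\nu_*^N$ thus form a union of open ellipsoids. Its volume is at most $\omega_n\nu_*^{nN}Z_0\cdots Z_{N-1}\leqslant\omega_n$, so it cannot contain the closed unit ball. Choose $u^0-u^*$ in that ball and outside the union. □

For $\kappa\geqslant2$, accuracy $\varepsilon$ therefore requires at least

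$$c\,\min\Big\{\kappa^2,\frac n{b+\ln n}\Big\}\ln\frac1\varepsilon$$

such matrix steps, with an absolute constant $c>0$. The case $\alpha=0$ shows that no matrix schedule has a dimension-free convergence guarantee for monotone equations.

We turn to the upper bound.

THEOREM 4.4. *Let $\alpha>0$, $1\leqslant K\leqslant\kappa/16$ and $Q\in\mathcal Q_\alpha$. Let $\Omega$ be nonempty, closed and convex, and let $u^*$ solve (1.1). For any fixed errors $\|\xi^k\|\leqslant\delta$, Algorithm 3.1 satisfies*

$$\mathbb E\|u^N-u^*\|^2\leqslant2\Big(1+\frac K{2\kappa^2}\Big)^{-N}\|u^0-u^*\|^2+76\kappa^2\delta^2.$$

*Proof.* We apply Lemma 3.3. For $k=0$ take $y^0=\xi^0$ and $z^0=0$. For $k\geqslant1$ take $z^k=\Delta^k-\mathbb E_k\Delta^k$. By Lemma 3.2, the remaining term satisfies $\|y^k\|\leqslant3\delta+\eta\rho_k$. The choices in Steps 0 and 3 give

$$\frac{h^2n}m\leqslant\frac1{256},\qquad K\eta^2\leqslant\frac1{256},\qquad\rho_k^2\leqslant8\|d^{k-1}\|^2+32\delta^2.$$

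Since $h/\alpha=K$, we obtain

$$2h^2\mathbb E_k\|z^k\|^2+\frac h\alpha\|y^k\|^2\leqslant\frac9{512}\rho_k^2+18K\delta^2\leqslant\frac15\|d^{k-1}\|^2+19K\delta^2.$$

Thus $(1+K\alpha^2/2)\,\mathbb E\Phi_{k+1}\leqslant\mathbb E\Phi_k+19K\delta^2$ for all $k\geqslant0$. Iterate this inequality, and use $\Phi_0=\|e^0\|^2$ and $\|e^N\|^2\leqslant2\Phi_N$. □

To compare the two sides in a single model, say that a one-step method *succeeds* if the following holds for every instance and all errors $\|\xi^k\|\leqslant1/n$: with probability at least $1/2$, all its steps have length at most $n$ and $\|u^N-u^*\|\leqslant\varepsilon$. Let

$$N_G=\frac{\ln(1/\varepsilon)}{\ln(1/\nu)}.$$

Up to rounding, this is the iteration count of Goldstein's method.

COROLLARY 4.5. *Fix $\kappa>1$ and $\varepsilon\in(0,1)$.*

*(a) Fix $t\geqslant0$ and $N<N_G/(1+2t)$. For all large even $n$, no one-step method with $B\leqslant tnN/\kappa^2$ succeeds.*

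*(b) Fix $K\in[1,\kappa/16]$ and $N=\lceil5\kappa^2K^{-1}\ln(3/\varepsilon)\rceil$. For all large $n$, Algorithm 3.1 with $\delta=1/n$, stopped if a step exceeds $n$, succeeds. It carries at most $257K^2n\kappa^{-2}\log_2q$ bits between iterations.*

*Proof.* If (a) fails for infinitely many even $n$, then (4.2) gives in the limit

$$\ln(1/\varepsilon)\leqslant N\big(\ln(1/\nu)+t\alpha^2\ln2\big)\leqslant N(1+2t)\ln(1/\nu),$$

because $\ln(1/\nu)\geqslant\alpha^2/2$. This contradicts the choice of $N$.

In (b), Theorem 4.4 gives $\mathbb E\|u^N-u^*\|^2\leqslant2\varepsilon^2/9+o(1)$ for the unstopped method. It also bounds the second moment of every step by $8+o(1)$. By Markov's inequality, the failure probability is at most $2/9+o(1)$. Before stopping, $\rho_k$ takes one of $O(\ln n)$ values. The memory therefore holds $m\log_2q+O(\ln\ln n)$ bits. □

For large $\kappa$, then, $o(n/\kappa^2)$ bits per iteration cannot improve even the leading constant of $N_G$. A large enough multiple of $n/\kappa^2$ improves it by any prescribed factor.

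## 5. The Affine Case

For affine equations, both factors in the lower bound $2^{-B/n}\nu^N$ are exact over a range of $B$. We use Rogers' covering theorem [14]: for $n\geqslant9$ and $R>1$, a ball of radius $R$ in $\mathbb R^n$ can be covered by at most $C_0n^{5/2}R^n$ unit balls, where $C_0$ is an absolute constant.

THEOREM 5.1. *Let $0<\alpha<1$, $N\geqslant1$, $\gamma>0$, $n\geqslant9$ and $0\leqslant\delta\leqslant1$, and put $\lambda=(1+\alpha/32)^{-1/2}$. There is a deterministic one-step method with $B\leqslant\gamma nN+C\ln n$ whose label is computed from the observed values. On every affine instance, with errors at most $\delta$, its steps have length at most $C$ and*

$$\|u^N-u^*\|\leqslant(2^{-\gamma}\nu)^N+3\lambda^N+C\delta.$$

*The constant $C$ depends only on $\alpha$ and $N$.*

*Proof.* Write $Q(u)=A(u-u^*)$. Let $\tilde u$ be the $N$-th iterate in Lemma 3.3 with $\Omega=\{0\}$, $h=1/16$ and $y^k=z^k=0$. That lemma gives $\|\tilde u-u^*\|\leqslant\sqrt2\lambda^N$. Moreover, $\tilde u=u^0+\pi(A)Q(u^0)$ for a polynomial $\pi$ of degree less than $N$ that depends only on $N$. Expand it as

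$$\pi(z)=\sum_{j<N}c_j(1-\alpha z)^j.$$

Now run $x^{j+1}=x^j-\alpha g^j$ from $x^0=u^0$, where $g^j=Q(x^j)+\xi^j$. Then $g^j=(I-\alpha A)^jQ(u^0)+O(\delta)$, with constants depending only on $\alpha$ and $N$. Hence, for a constant $C_1$ of this kind, the computable point $\hat u=u^0+\sum_jc_jg^j$ satisfies

$$\|\hat u-u^*\|\leqslant\sqrt2\lambda^N+C_1\delta,\qquad\|\hat u-x^N\|\leqslant r:=\nu^N+\sqrt2\lambda^N+C_1\delta.$$

Cover the ball of radius $r$ about the origin by at most $C_0n^{5/2}2^{\gamma nN}$ balls of radius $2^{-\gamma N}r$, with centers $a_s$ of norm at most $2r$. Select a label $s$ whose ball contains $\hat u-x^N$. Take

$$\phi_k(g,s)=\alpha g\quad(k<N-1),\qquad\phi_{N-1}(g,s)=\alpha g-a_s.$$

Then $u^N=x^N+a_s$ lies within $2^{-\gamma N}r$ of $\hat u$, and the assertion follows. □

If $\kappa\geqslant200$ and $\gamma\leqslant1/(100\kappa)$, then

$$\ln(1/\lambda)\geqslant\alpha/66>\alpha^2+\gamma\ln2\geqslant\ln(2^\gamma/\nu).$$

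Take $M=n$ and $\delta=1/n$, and let first $n\to\infty$ through even values and then $N\to\infty$. In this range, Theorems 4.1 and 5.1 show that the optimal convergence factor on affine instances, with $(\gamma+o(1))n$ bits of adaptation per iteration on average, is exactly

$$2^{-\gamma}\sqrt{1-\kappa^{-2}}.$$

## 6. Remarks

The lower bounds are worst-case statements. A self-adaptive rule remains useful for finding a good step when $\alpha$ and $L$ are unknown, and for exploiting easier operators. Algorithm 3.1, in contrast, uses both constants.

Our restrictions prevent a method from hiding a second vector in the digits of a real number. A rule that could read $u^k$ freely could keep earlier values of $Q$ in its low-order digits, which is why (3.1) reads only $g^k$. A similar device exists in exact arithmetic. For the operators $A_J$ with $\alpha>0$, a step along the first axis changes the first coordinate of $Q$ by a known amount, so a Borel rule can write any real number there. The small errors in Theorem 4.1 and the regularity in Theorems 4.2 and 4.3 exclude this. Averaging and anchoring use a second vector, and adapting a separate step size for every coordinate uses at least $n$ bits per iteration. Our results do not rule out acceleration by these means.

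We have located the threshold at which memory starts to help, but we have not determined the whole trade-off above it for nonlinear operators. In the model of Corollary 4.5, gaining a large factor $K\leqslant\kappa/16$ requires at least of order $Kn/\kappa^2$ bits per iteration, while $O(K^2n\kappa^{-2}\ln\ln(3K))$ bits suffice. The correct dependence on $K$ remains open.
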